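# A Short Proof that Value Iteration with Averagers Converges

Claude

*Autonomous unpublished manuscript*

## Abstract

Gordon proved that value iteration remains convergent when each backup is followed by a function approximator that averages. His result covers discounted processes and, for self-weighted averagers, nondiscounted processes in which every policy is proper. We derive both cases from one elementary inequality, applied in turn to the backup and to the approximator. The proof builds no derived process and no weighted norm, and it quotes no convergence theorem from dynamic programming. In the discounted case it reduces to the familiar contraction argument. In the nondiscounted case it also gives an explicit rate and an error bound, and it admits some nonlinear approximators.

**Keywords:** dynamic programming, value iteration, function approximation, averagers, stochastic shortest paths

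## 1 Introduction and background

When a decision problem has too many states for a table of values, one can store a fitted function and refit it after each backup. The resulting iteration may diverge. Gordon [Gor95] gave conditions under which it cannot. For a finite process, his convergence result has two parts:

- If the process is discounted, the iteration converges at the rate of the discount for every approximator that is a nonexpansion in max norm, and every averager is such an approximator (his Theorems 3.1 and 3.2 and Corollary 3.1).
- If the process is nondiscounted and all its policies are proper, the iteration converges for every self-weighted averager (his Corollary 4.1).

The first part rests on the contraction property of the discounted backup [Bla65]. Work on state aggregation uses the same reasoning, from Tsitsiklis and Van Roy [TV96] to Li and Bertsekas [LB26].

Most of the effort goes into the second part. Gordon constructs a new process whose exact backup is the approximate backup of the old one. He follows its trajectories to show that its policies are proper, and then invokes the convergence theorem for such processes. That theorem needs its own proof. The usual ones design a weighted norm explicitly [BT89, Tse90], obtain the weights by solving an auxiliary control problem [BT96], or bound the cost of long trajectories uniformly over nonstationary policies [Ber05].

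We will replace all three stages by one observation. Suppose two value functions differ by at most $D$ everywhere, and by somewhat less near the goal. A backup spreads a fixed fraction of this margin one level farther out, and a self-weighted averager keeps a fixed fraction of it in place. After one round per level the margin covers every state, so the max norm distance has shrunk.

Several ingredients are old. The levels come from [BT89], and contraction after several steps from Denardo [Den67]. Multiplying one lower bound per level is the idea behind Gordon's own trajectory argument. The closest precedent we know for Lemma 2.1 is Azimzadeh [Azi19, Lemma 2.10 and Theorem 2.5], who tracks which rows of a product of substochastic matrices sum to less than one. Our contribution is a quantitative form of that bookkeeping that applies directly to nonlinear operators, so that the backup and the approximator never have to be merged into one process.

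The saving lies in the nondiscounted part and in having one proof for both. The standard discounted proof is already a few lines long, and we do not improve on it beyond combining its two estimates into one.

## 2 Definitions and basic lemmas

Fix a Markov decision process with finite state set $S$, finite action set, expected costs $c_{xa}$, transition probabilities $p_{axy}$, and discount $\gamma\in[0,1]$. If $\gamma=1$, state 1 is a cost-free absorbing goal, and a policy is *proper* if it reaches the goal with probability one from every state.

We write $\|\cdot\|$ for max norm on $\mathbb R^S$ and $\mathbf 1_U$ for the indicator of $U\subseteq S$. Absolute values and inequalities of functions are pointwise, and products of operators are compositions. An operator is a *nonexpansion* if it is 1-Lipschitz, and a *contraction with factor* $\rho<1$ if it is $\rho$-Lipschitz.

**DEFINITION:** A *backup* is an operator of the form

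$$(GV)(x)=\min_a\Big(g_{xa}+\sum_y q_{axy}V(y)\Big),\qquad q_{axy}\ge0,\quad \sum_y q_{axy}\le1,$$

where $a$ ranges over a finite set. We call the $q_{axy}$ its *weights*.

For example, the value iteration operator $T$ has $g_{xa}=c_{xa}$ and $q_{axy}=\gamma p_{axy}$. When $\gamma=1$ we follow [Gor95] in setting $(TV)(1)=0$, so the weights at the goal are zero.

**DEFINITION:** An *averager* is an operator

$$(MV)(x)=\beta_x\kappa_x+\sum_y\beta_{xy}V(y),$$

where the $\kappa_x$ are constants, the $\beta$'s are nonnegative, and $\beta_x+\sum_y\beta_{xy}=1$.

An averager that reads only a sample of states has $\beta_{xy}=0$ for $y$ outside the sample. Every averager is a backup with a single action, which is why one lemma will serve for both $T$ and $M$. *Approximate value iteration* applies the two alternately.

**DEFINITION:** Let $U,U'\subseteq S$ and $0<\eta\le1$. An operator $G$ *carries $U$ to $U'$ with fraction $\eta$* if, for all $V,W$ and all $0\le s\le D$,

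$$|V-W|\le D-s\mathbf 1_U\quad\Longrightarrow\quad |GV-GW|\le D-\eta s\mathbf 1_{U'}.$$

Taking $s=0$ shows that such a $G$ is a nonexpansion. If $G$ carries $\emptyset$ to $S$, taking $s=D=\|V-W\|$ shows that it is a contraction with factor $1-\eta$. The conclusion has the same form as the hypothesis, so these implications can be chained, and the fractions multiply.

**Lemma 2.1 (margin)** *A backup $G$ carries $U$ to $U'$ with fraction $\eta$ if $\sum_{y\notin U}q_{axy}\le1-\eta$ for all $x\in U'$ and all $a$.*

**PROOF:** Suppose $|V-W|\le D-s\mathbf 1_U=(D-s)+s\mathbf 1_{S\setminus U}$. Two minima differ by at most the largest difference between corresponding terms, so

$$|GV-GW|(x)\le\max_a\sum_y q_{axy}|V-W|(y)\le(D-s)+s\max_a\sum_{y\notin U}q_{axy}.$$

The right side is at most $D$ for every $x$, and at most $D-\eta s$ for $x\in U'$. □

The only other tool is the geometric series argument from Banach's theorem, which is valid in any norm on $\mathbb R^S$.

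**Lemma 2.2** *Let $F$ be a nonexpansion such that $F^m$ is a contraction with factor $\rho$. Then $F$ has a unique fixed point $\hat V$, and for every $V$ and $n$,*

$$\|F^nV-\hat V\|\le\rho^{\lfloor n/m\rfloor}\|V-\hat V\|.$$

**PROOF:** The operator $F^n$ is $\rho^{\lfloor n/m\rfloor}$-Lipschitz. Hence the steps $\|F^n(F0)-F^n0\|$ have a finite sum, and $F^n0$ has a limit $\hat V$. By continuity $F\hat V=\hat V$. The Lipschitz bound for the pair $V,\hat V$ is the stated inequality, which implies uniqueness. □

## 3 Main results: the discounted case

With a discount, one backup puts a margin on every state.

**Theorem 3.1** *Every averager is a nonexpansion. If $\gamma<1$ and $M$ is any nonexpansion, then $MT$ and $TM$ are contractions with factor $\gamma$. Iterating either one converges to its unique fixed point at rate $\gamma$, from any initial guess.*

**PROOF:** For the first statement, apply Lemma 2.1 with $U=U'=S$. The weights of $T$ sum to $\gamma$, so by the same lemma $T$ carries $\emptyset$ to $S$ with fraction $1-\gamma$. Thus $T$ is a contraction with factor $\gamma$, and so are $MT$ and $TM$. Apply Lemma 2.2 with $m=1$. □

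Gordon's statement also mentions functions of state-action pairs. The same proof covers them, since their update sends $Q(x,a)$ to $\min_\pi\big(c_{xa}+\gamma\sum_y p_{axy}Q(y,\pi(y))\big)$, with $\pi$ ranging over policies. This is a backup whose weights sum to $\gamma$.

## 4 Nondiscounted processes

Now let $\gamma=1$, and suppose all policies are proper. The margin starts at the goal and spreads through the sets $L_0=\emptyset$ and

$$L_j=\{1\}\cup\{x:\text{every action at }x\text{ enters }L_{j-1}\text{ with positive probability}\}.$$

By induction these sets increase, so they settle at some set $L$ containing the goal. Every state outside $L$ has an action that surely stays outside $L$. If there were any such states, a policy using those actions would be improper. Hence $L_m=S$ for some $m$.

**DEFINITION:** The *level* $k(x)$ is the least $j$ with $x\in L_j$. An averager is *self-weighted* if, for each $x$, either $\beta_x>0$ or $\beta_{xy}>0$ for some $y$ with $k(y)\le k(x)$.

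Both notions agree with those of [Gor95]. With $q_{axy}$ the weights of $T$, put

$$\tau=1-\max_{x,a}\sum_{y:\,k(y)\ge k(x)}q_{axy},\qquad \mu=1-\max_x\sum_{y:\,k(y)>k(x)}\beta_{xy}.$$

The definition of the levels gives $\tau>0$, and self-weighting says exactly that $\mu>0$.

**Theorem 4.1** *Let $\gamma=1$, let all policies be proper, and let $M$ be a self-weighted averager. Let $F$ be either $MT$ or $TM$. Then $F^m$ is a contraction in max norm with factor $\rho=1-(\tau\mu)^m$. Iterating $F$ converges geometrically to its unique fixed point, from any initial guess.*

**PROOF:** Let $x\in L_j$. Every $y\notin L_{j-1}$ has $k(y)\ge k(x)$, and every $y\notin L_j$ has $k(y)>k(x)$. So Lemma 2.1 shows that

- $T$ carries $L_{j-1}$ to $L_j$ with fraction $\tau$, for $1\le j\le m$;
- $M$ carries $L_j$ to $L_j$ with fraction $\mu$, for $0\le j\le m$.

In either order, $F$ carries $L_{j-1}$ to $L_j$ with fraction $\tau\mu$. Therefore $F$ is a nonexpansion, and $F^m$ carries $\emptyset$ to $S$ with fraction $(\tau\mu)^m$. Apply Lemma 2.2. □

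This completes the proof of Gordon's convergence result. Nothing below is needed for it.

The proof used only that $M$ carries each $L_j$ to itself, and many nonlinear approximators do so. For instance, let $M$ be a self-weighted averager and let $N$ be any nonexpansion, such as a median over nearest neighbors. Averaging the bounds $D-\mu s\mathbf 1_{L_j}$ and $D$ shows that $\frac12(M+N)$ carries $L_j$ to itself with fraction $\mu/2$. The theorem therefore holds for this approximator, with $\mu/2$ in place of $\mu$. Gordon's derived process requires an affine approximator and does not cover this case.

One might hope instead to repeat Section 3 in a better norm, one in which $T$ is a contraction and $M$ a nonexpansion. A self-weighted variant of Figure 4 in [Gor95] shows that there may be no such norm. Take the chain $3\to2\to1$ with unit costs, and

$$TV=(0,\ 1+V(1),\ 1+V(2)),\qquad MV=\big(V(1),\ \tfrac12(V(2)+V(3)),\ V(3)\big).$$

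In such a norm the limit $M^\infty V=\lim_n M^nV=(V(1),V(3),V(3))$ would be a nonexpansion. Then $TM^\infty$ would be a contraction, and its fixed point would satisfy $V(3)=1+V(3)$.

## 5 How good is the limit?

Let $V^*$ be the optimal value function. To compare the limit with $V^*$ we use Bellman's equation $TV^*=V^*$ [BT89], which the convergence proof did not need. The following is Gordon's triangle-inequality estimate, applied to $m$ steps.

**Theorem 5.1** *Assume the hypotheses of Theorem 4.1, or those of Theorem 3.1 with $m=1$ and $\rho=\gamma$. Suppose $M$ has a fixed point $V^A$ with $\|V^A-V^*\|\le\epsilon$. Then the fixed point $\hat V$ of $TM$ satisfies*

$$\|\hat V-V^*\|\le\frac{2m\gamma\epsilon}{1-\rho},\qquad \|M\hat V-V^*\|\le2\epsilon+\frac{2m\gamma\epsilon}{1-\rho}.$$

**PROOF:** Write $F=TM$. We have

$$\|MV^*-V^*\|\le\|MV^*-MV^A\|+\|V^A-V^*\|\le2\epsilon.$$

Since $T$ is $\gamma$-Lipschitz and fixes $V^*$, it follows that $\|FV^*-V^*\|\le2\gamma\epsilon$. Later steps of the sequence $F^nV^*$ are no longer than the first, so

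$$\|\hat V-V^*\|\le\|F^m\hat V-F^mV^*\|+\|F^mV^*-V^*\|\le\rho\|\hat V-V^*\|+2m\gamma\epsilon.$$

This gives the first bound. The second follows from $\|M\hat V-V^*\|\le\|\hat V-V^*\|+\|MV^*-V^*\|$. □

For $\gamma<1$ this is Gordon's Theorem 6.2, with his constants. For $\gamma=1$ and $\epsilon=0$ it is the first case of his Theorem 6.1, which it extends to $\epsilon>0$. The Appendix proves the other case.

## 6 Conclusions and further research

Discounted and nondiscounted convergence follow from the same inequality. They differ in the number of rounds that a margin needs to cover the state space: one with a discount, and at most one per level without.

The factor $1-(\tau\mu)^m$ charges the worst fraction at every level, so it can be pessimistic when there are many levels. It would be useful to have an equally short argument that gives a better rate when the process and the approximator together drift toward the goal.

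## A Processes with improper policies

The second case of Gordon's Theorem 6.1 allows improper policies, but assumes that the averager fixes $V^*$. It too can be proved without a derived process. We use concavity along a ray, a device due to Krasnosel'skii [Kra64]; Lincoln and Rantzer [LR06] give a similar estimate for value iteration.

**Theorem A.1** *Let $\gamma=1$, let $c_{xa}>0$ for all $x\ne1$ and all $a$, and let $V^*$ be finite. Let $M$ be an averager with all $\kappa_x\ge0$ and $MV^*=V^*$. Then $(TM)^nV\to V^*$ for every $V$.*

**PROOF:** We may assume that there is a state besides the goal. Let $c>0$ be the least cost outside the goal, so that $V^*(1)=0$ and $V^*\ge c$ elsewhere. The operator $F=TM$ fixes $V^*$ by Bellman's equation. Each of its coordinates is a minimum of nondecreasing affine functions, so $F$ is monotone and concave.

If $V\ge-C$ with $C\ge0$, then $MV\ge-C$, and hence $FV\ge\min(0,c-C)$. After finitely many steps, then, the iterates are nonnegative and vanish at the goal. So we may assume $0\le V\le(1+t)V^*$ for some $t\ge0$.

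Put $\delta=c/\|V^*\|\in(0,1]$. Since $M0\ge0$, we have $F0\ge\delta V^*$. For $0\le\lambda\le1$, concavity gives

$$F(\lambda V^*)\ge\lambda V^*+(1-\lambda)F0\ge\big(1+(1-\delta)(\lambda-1)\big)V^*.$$

For $\lambda\ge1$ both inequalities reverse. Monotonicity and induction now yield

$$\big(1-(1-\delta)^n\big)V^*\le F^nV\le\big(1+t(1-\delta)^n\big)V^*,$$

and both sides tend to $V^*$. □
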